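\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Norm}{\mathrm{Norm}}
\newcommand{\softmax}{\mathrm{softmax}}
\newcommand{\G}[1]{\left\|\frac{\partial S}{\partial W_{#1}}\right\|_F}

\title{Row-wise Averaging: Simple and Sharp Gradient Bounds\\ for Normalized Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The placement of normalization in an attention block determines how the gradient of one weight matrix depends on the others. The main theorem of the HybridNorm paper (Zhuo et al., 2025) quantifies this with twelve bounds, covering Pre-Norm, Pre-Norm with QK-Norm, and QKV-Norm. Its proof computes twelve Jacobians in Kronecker form and then estimates them. In this paper, we obtain all twelve bounds from one inequality for weighted averages, applied to one output row at a time. The proof takes about a page and treats the three architectures together. It lowers the dependence on the sequence length $s$ from $s$ or $s^{3/2}$ to $\sqrt{s}$, and eleven of the resulting bounds are attained exactly. The original statement needs two qualifications, on the meaning of the smallest singular value and on the dependence of its constants on the width. We show by example that both are necessary.
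\end{abstract}

\section{Introduction}

Transformers rely on normalization for stable training, and an attention block offers several places to apply it. Pre-Norm normalizes the input tokens, QK-Norm \cite{henry} normalizes queries and keys, and QKV-Norm \cite{menary,rybakov} normalizes the values as well. To explain the use of QKV-Norm in HybridNorm, Zhuo et al.\ \cite[Theorem 2]{zhuo} bound the Frobenius norm of the Jacobian of the block with respect to each of its four weight matrices. Fewer weight norms appear in these bounds as more projections are normalized.

Their proof, the only one we know of, works with the whole output matrix. Three lemmas express the twelve Jacobians through Kronecker products, commutation matrices and block-diagonal matrices. The estimates then use Gershgorin's theorem for the softmax Jacobian and a spectral bound for stochastic matrices. This route is long, and it loses powers of the sequence length.

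We work with one output row instead. A row is a weighted average of value vectors, and the logits contribute to its Jacobian an average of rank-one matrices. The Frobenius norm of a rank-one matrix is a product of two lengths, so the triangle inequality does the rest. Appendix~\ref{app:related} reviews the earlier work on which this view draws. Our contributions are the following.
\begin{itemize}
\item We give a short, self-contained proof of the gradient bounds. It uses only the chain rule, the triangle inequality and Cauchy--Schwarz.
\item The same proof gives stronger bounds, with explicit constants and growth $\sqrt{s}$, in all dimensions and at every point where the block is defined.
\item One family of examples shows that the bounds are sharp, and determines which readings of the original statement are true.
\end{itemize}

\section{Preliminaries}

\paragraph{Notation}
As in \cite{zhuo}, we study one head. The input $X\in\R^{s\times d}$ has rows $x_1^\top,\dots,x_s^\top$, and the weights are $W_Q,W_K,W_V\in\R^{d\times d_k}$ and $W_O\in\R^{d_k\times d}$. The Euclidean, spectral and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_F$. We write $\partial f$ for the Jacobian of $f$ with respect to the entries of the weight under discussion. It is a row vector when $f$ is scalar, and $\|\partial f\|_F^2$ is always the sum of the squares of all partial derivatives.

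\paragraph{Normalization}
The map $\Norm$ rescales a vector of $\R^d$ to length $r$ and a vector of $\R^{d_k}$ to length $\rho$. It acts on matrices row by row. RMSNorm \cite{rms} with unit gain, the setting of \cite{zhuo}, has $(r,\rho)=(\sqrt d,\sqrt{d_k})$. \emph{Unit normalization} has $r=\rho=1$. Every vector that is normalized is assumed nonzero, since otherwise the block is undefined.

\subsection{Pre-Norm, QK-Norm and QKV-Norm}
The output of the block is
\begin{equation}\label{eq:block}
S=\softmax\big(QK^\top/\sqrt{d_k}\big)\,V\,W_O,
\end{equation}
where, with $X_N=\Norm(X)$, the three architectures are
\[
\begin{array}{llll}
\toprule
 & Q & K & V\\
\midrule
\text{Pre-Norm} & X_NW_Q & X_NW_K & X_NW_V\\
\text{Pre-Norm with QK-Norm} & \Norm(X_NW_Q) & \Norm(X_NW_K) & X_NW_V\\
\text{QKV-Norm} & \Norm(XW_Q) & \Norm(XW_K) & \Norm(XW_V)\\
\bottomrule
\end{array}
\]

\section{Row-wise Averaging}

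\paragraph{Two Kinds of Projections}
Normalization ignores positive scalars, so $\Norm(X_NW)=\Norm(XW)$. Hence every query, key or value $z_j$ in the three architectures is of one of two kinds. To each kind we attach a size $B$ and a sensitivity $L$:
\begin{equation}\label{eq:BL}
\begin{array}{llll}
\text{input-normalized:} & z_j=W^\top\Norm(x_j), & B=r\|W\|_2, & L=r,\\[3pt]
\text{output-normalized:} & z_j=\Norm(W^\top x_j), & B=\rho, & L=\rho/\tau,
\end{array}
\end{equation}
where
\[
\tau=\min_{1\le j\le s}\frac{\|W^\top x_j\|}{\|x_j\|}>0 .
\]
A subscript $Q$, $K$ or $V$ on $B$, $L$ or $\tau$ indicates the projection.

\paragraph{Output Rows as Averages}
Let $q_j,k_j,v_j,y_j$ be the $j$-th rows of $Q,K,V,S$, written as columns. For a fixed $i$, Eq.~(\ref{eq:block}) reads
\begin{equation}\label{eq:row}
y_i=\sum_{j}a_ju_j,\qquad u_j=W_O^\top v_j,\qquad a=\softmax(m),\qquad m_j=q_i^\top k_j/\sqrt{d_k}.
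\end{equation}
The weights $W_O,W_V$ move only the points $u_j$, and $W_Q,W_K$ move only the logits $m_j$. It is therefore enough to know how an average responds to its points and logits (Lemma~\ref{lem:avg}), and how a single projection responds to its weight (Lemma~\ref{lem:proj}).

\begin{remark}
The closest earlier arguments are those of Edelman et al.\ \cite[Section 4.1]{edelman} and Large et al.\ \cite[Proposition 7]{large}. Both bound the change of one output row by a value term plus a logit term, with no dependence on $s$, and we take this splitting from them. They treat one perturbation at a time, which controls an operator norm. Passing from there to the Frobenius norm through the rank loses a dimension factor. Lemma~\ref{lem:avg} is a Frobenius version that avoids this loss.
\end{remark}

\section{Theoretical Analysis}

\subsection{Gradient Bounds}

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
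In all three architectures, up to factors depending only on $s,d,d_k$, the gradient norms with respect to $W_O$, $W_V$, $W_Q$ and $W_K$ are at most
\[
B_V,\qquad L_V\|W_O\|_F,\qquad L_QB_KB_V\|W_O\|_2,\qquad L_KB_QB_V\|W_O\|_2 .
\]
\end{theorem}

Appendix~\ref{app:analysis} contains the exact statement and its proof. The decoupling found in \cite{zhuo} can be read from Eq.~(\ref{eq:BL}). Normalizing the output of a projection turns its size from $r\|W\|_2$ into a constant, and so removes $\|W\|_2$ from the bounds for all other weights. Table~\ref{tab:bounds} lists the results next to the original ones.

\begin{table}[t]
\centering
\caption{The twelve bounds. Each is the weight factor times a coefficient. The bounds for $W_K$ are those for $W_Q$ with $Q$ and $K$ exchanged. In \cite{zhuo}, $\sigma^\bullet_{\min}$ stands in place of $\tau_\bullet$, and each product is inside $\mathcal O(\cdot)$, from which we drop numerical factors. The ratio is our RMSNorm coefficient divided by that of \cite{zhuo}.}
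\label{tab:bounds}
\medskip
\small
\setlength{\tabcolsep}{4.5pt}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lllcccc}
\toprule
 & & & \multicolumn{3}{c}{Coefficient} & \\
\cmidrule(lr){4-6}
Block & Weight & Weight factor & \cite{zhuo} & Ours, unit & Ours, RMSNorm & Ratio\\
\midrule
Pre, Pre+QK & $W_O$ & $\|W_V\|_2$ & $s\sqrt d$ & $\sqrt{sd}$ & $\sqrt s\,d$ & $\sqrt{d/s}$\\
Pre, Pre+QK & $W_V$ & $\|W_O\|_F$ & $s$ & $\sqrt s$ & $\sqrt{sd}$ & $\sqrt{d/s}$\\
Pre & $W_Q$ & $\|W_K\|_2\|W_V\|_2\|W_O\|_2$ & $s^{3/2}/\sqrt{d_k}$ & $\sqrt{s/d_k}$ & $\sqrt{sd^3/d_k}$ & $d^{3/2}/s$\\
Pre+QK & $W_Q$ & $\|W_V\|_2\|W_O\|_2/\tau_Q$ & $s^{3/2}\sqrt{d_k}$ & $\sqrt{s/d_k}$ & $\sqrt{s\,d\,d_k}$ & $\sqrt d/s$\\
\midrule
QKV & $W_O$ & $1$ & $s\sqrt d$ & $\sqrt{sd}$ & $\sqrt{s\,d\,d_k}$ & $\sqrt{d_k/s}$\\
QKV & $W_V$ & $\|W_O\|_2/\tau_V$ & $s\,d_k$ & $\sqrt{sd_k}$ & $\sqrt s\,d_k$ & $1/\sqrt s$\\
QKV & $W_Q$ & $\|W_O\|_2/\tau_Q$ & $s^{3/2}\sqrt{d_k}$ & $\sqrt{s/d_k}$ & $\sqrt s\,d_k$ & $\sqrt{d_k}/s$\\
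\bottomrule
\end{tabular}
\end{table}

\subsection{Relation to the Original Statement}\label{sec:relation}

Two steps of the proof in \cite{zhuo} affect how its theorem must be read. In both cases, Corollary~\ref{cor:orig} proves the valid readings and Proposition~\ref{prop:sharp} refutes the remaining one.

\paragraph{Smallest Singular Values}
Five of the original bounds contain $1/\sigma_{\min}$, which enters through the inequality $\|W^\top x\|\ge\sigma_{\min}\|x\|$. This is valid if $\sigma_{\min}$ means $\min_{\|x\|=1}\|W^\top x\|$. That number is at most $\tau$, so our bounds cover this reading. It is the usual smallest singular value when $d_k\ge d$, but it is zero when $d_k<d$. If $\sigma_{\min}$ instead means the $d_k$-th singular value, the five bounds are false for $2\le d_k<d$, whatever the constant, because a token can lie near the kernel of $W^\top$. The bounds with $\tau$ are finite and valid for all shapes.

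\paragraph{Dependence on the Width}
The original proof takes $\|X_N\|_F=\sqrt s$. This is correct for unit normalization, and there we recover all twelve bounds with constant $1$. Under RMSNorm, $\|X_N\|_F=\sqrt{sd}$. We then recover all twelve for every $s$, with constants depending only on $d$ and $d_k$. For $d_k\le d$, the constant is $1$ in ten of them once $s\ge d$, and in all twelve once $s\ge d^{3/2}$. Under RMSNorm the theorem is false with a constant independent of all dimensions.

\section{Conclusion}
We have derived the HybridNorm gradient bounds from one inequality for weighted averages. The architecture enters only through the size and sensitivity of each projection, so one argument covers all three blocks. Keeping the rows separate shortens the proof and also makes the bounds sharp.

\appendix

\section{Related Work}\label{app:related}

\paragraph{Derivatives of Attention}
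Noci et al.\ \cite{noci} compute the weight Jacobians of attention in Kronecker form, and Zhuo et al.\ \cite{zhuo} extend the computation to normalized blocks. Kim et al.\ \cite{kim} recognize a variance under the attention distribution inside the input Jacobian. Castin et al.\ \cite{castin} use a centered formula of the same kind, and Ormaniec et al.\ \cite{ormaniec} express weight derivatives through attention moments. Our Eq.~(\ref{eq:dy}) is this known identity, which is also the score-function formula with a baseline \cite{williams}.

\paragraph{Row-wise Sensitivity Bounds}
Besides \cite{edelman,large}, Emadi \cite{emadi} obtains Lipschitz bounds independent of the sequence length by measuring the worst token. Our contribution is to carry out the row-wise estimate directly in the Frobenius norm, to reduce the theorem of \cite{zhuo} to it, and to show that nothing is lost in the worst case.

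\paragraph{Normalization inside Attention}
Gu et al.\ \cite{gu} compare the input sensitivity of attention under several placements of normalization. Zhang et al.\ \cite{detach} study the gradient that passes through the denominator of QK-Norm. The derivative of $\Norm$ used below is standard and appears in both \cite{zhuo} and \cite{detach}.

\section{Theoretical Gradient Analysis}\label{app:analysis}

\subsection{Theorem~\ref{thm:main}}

We begin with the two lemmas.

\begin{lemma}[Averages]\label{lem:avg}
Let $u_1,\dots,u_s\in\R^d$ and $m\in\R^s$ depend differentiably on a parameter. Put $a=\softmax(m)$ and $y=\sum_ja_ju_j$. Then
\[
\|\partial y\|_F\le\max_j\|\partial u_j\|_F+\max_j\|u_j\|\cdot\max_j\|\partial m_j\|_F .
\]
\end{lemma}

\begin{lemma}[Projections]\label{lem:proj}
For either kind of projection in Eq.~(\ref{eq:BL}) and any matrix $C$ with $d_k$ columns,
\[
\|z_j\|\le B,\qquad \|C\,\partial z_j\|_F\le L\|C\|_F,
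\]
where the derivative is taken with respect to $W$.
\end{lemma}

Together they give all the gradient bounds.

\begin{theorem}\label{thm:main}
Let each of the query, key and value projections be of either kind in Eq.~(\ref{eq:BL}). This includes Pre-Norm, Pre-Norm with QK-Norm, and QKV-Norm. Then
\begin{align*}
\G{O}&\le\sqrt{sd}\;B_V, & \G{Q}&\le\sqrt{s/d_k}\;L_QB_KB_V\|W_O\|_2,\\
\G{V}&\le\sqrt s\;L_V\|W_O\|_F, & \G{K}&\le\sqrt{s/d_k}\;L_KB_QB_V\|W_O\|_2 .
\end{align*}
\end{theorem}

\begin{corollary}[The bounds of Zhuo et al.]\label{cor:orig}
Read $\sigma^\bullet_{\min}$ as either $\tau_\bullet$ or $\min_{\|x\|=1}\|W_\bullet^\top x\|$, a bound with zero denominator being $+\infty$. Then the twelve bounds of \cite{zhuo} listed in Table~\ref{tab:bounds} hold for all $s,d,d_k$. Under unit normalization the implied constant can be taken to be $1/\sqrt s\le1$. Under RMSNorm it can be taken to be the ratio in the table, which is at most $\max(d^{3/2},\sqrt{d_k})/\sqrt s$.
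\end{corollary}

\subsection{Proof of Lemma~\ref{lem:avg}}
\begin{proof}
Differentiate the identity $\sum_je^{m_j}(u_j-y)=0$ and divide by $\sum_je^{m_j}$ to get
\begin{equation}\label{eq:dy}
\partial y=\sum_ja_j\,\partial u_j+\sum_ja_j\,(u_j-y)\,\partial m_j .
\end{equation}
The matrix $(u_j-y)\,\partial m_j$ is a column times a row, so its Frobenius norm is $\|u_j-y\|\,\|\partial m_j\|_F$. The claim now follows from the triangle inequality and
\[
\Big(\sum_ja_j\|u_j-y\|\Big)^2\le\sum_ja_j\|u_j-y\|^2=\sum_ja_j\|u_j\|^2-\|y\|^2\le\max_j\|u_j\|^2 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:proj}}
\begin{proof}
The bound $\|z_j\|\le B$ is immediate. For fixed vectors $c$ and $x$, the gradient of $c^\top W^\top x$ in $W$ is $xc^\top$, of norm $\|x\|\|c\|$. Summing squares over the rows $c^\top$ of $C$ gives, for $W$ of any shape,
\begin{equation}\label{eq:lin}
\|C\,\partial(W^\top x)\|_F=\|x\|\,\|C\|_F .
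\end{equation}
Taking $x=\Norm(x_j)$ settles the input-normalized case. The derivative of $w\mapsto\rho w/\|w\|$ is $(\rho/\|w\|)P$, where $P$ is the orthogonal projection onto $w^\perp$. In the output-normalized case, the chain rule at $w=W^\top x_j$ and Eq.~(\ref{eq:lin}) therefore give
\begin{equation}\label{eq:out}
\|C\,\partial z_j\|_F=\frac{\rho\,\|x_j\|}{\|W^\top x_j\|}\,\|CP\|_F ,
\end{equation}
which is at most $(\rho/\tau)\|C\|_F$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:orig}}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $i$ and use the notation of Eq.~(\ref{eq:row}). We have $\|u_j\|\le B_V\|W_O\|_2$, and for every $j$,
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{cccl}
\toprule
\text{Weight} & \|\partial u_j\|_F\text{ is at most} & \|\partial m_j\|_F\text{ is at most} & \text{Reason}\\
\midrule
W_O & \sqrt d\,B_V & 0 & \text{Eq.~(\ref{eq:lin}) with } x=v_j,\ C=I_d\\
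W_V & L_V\|W_O\|_F & 0 & \text{Lemma~\ref{lem:proj} with } C=W_O^\top\\
W_Q & 0 & L_QB_K/\sqrt{d_k} & \text{Lemma~\ref{lem:proj} with } C=k_j^\top/\sqrt{d_k}\\
W_K & 0 & L_KB_Q/\sqrt{d_k} & \text{Lemma~\ref{lem:proj} with } C=q_i^\top/\sqrt{d_k}\\
\bottomrule
\end{array}
\]
Lemma~\ref{lem:avg} turns each line into a bound on $\|\partial y_i\|_F$ that does not depend on $i$. Since $\|\partial S\|_F^2=\sum_{i=1}^s\|\partial y_i\|_F^2$, multiplying by $\sqrt s$ gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Substitute Eq.~(\ref{eq:BL}) into Theorem~\ref{thm:main}, with $(r,\rho)=(1,1)$ or $(\sqrt d,\sqrt{d_k})$. For $W_V$ under QKV-Norm, also use $\|W_O\|_F\le\sqrt{d_k}\|W_O\|_2$. This gives our two columns of Table~\ref{tab:bounds}, and dividing them by the column of \cite{zhuo} gives the stated constants. Finally, $\tau_\bullet\ge\min_{\|x\|=1}\|W_\bullet^\top x\|$ by definition.
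\end{proof}

\subsection{Extension to Masks and LayerNorm}
A causal mask only restricts the range of $j$ in Eq.~(\ref{eq:row}), so Theorem~\ref{thm:main} is unchanged. LayerNorm without affine parameters is $z\mapsto\Norm(Hz)$, where $H$ is the orthogonal projection that subtracts the mean. A LayerNorm on the input just replaces $x_j$ by $Hx_j$. A LayerNorm after a projection replaces $W^\top x_j$ by $HW^\top x_j$ and $CP$ by $CPH$ in Eq.~(\ref{eq:out}). As $\|CPH\|_F\le\|C\|_F$, the theorem holds with the same replacements in the definition of $\tau$.

\section{Sharpness and Counterexamples}

This appendix is not needed for the proof above. It shows that the bounds are sharp and justifies the negative claims of Section~\ref{sec:relation}.

\begin{proposition}\label{prop:sharp}
Let $s$ be even, $2\le d_k\le d$ and $0<t\le1$, with $t=1$ if $d_k=d$. For each of the three architectures and each of the four bounds of Theorem~\ref{thm:main}, there are an input and weights with the following properties.
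\begin{enumerate}
\item The matrices $W_Q,W_K,W_V,W_O^\top$ have orthonormal columns, and $\tau=t$ for every output-normalized projection.
\item The bound is an equality, except for $W_V$ under QKV-Norm, where the gradient norm is $\sqrt{1-1/d_k}$ times the bound.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $(e_l)$ and $(f_l)$ be the standard bases of $\R^d$ and $\R^{d_k}$. The matrix
\[
E_t=\big[\,te_1+\sqrt{1-t^2}\,e_d,\ e_2,\ \dots,\ e_{d_k}\big]
\]
has orthonormal columns, and $E_t^\top e_1=tf_1$. Use $E_t$ for each output-normalized projection and $E_1$ for each input-normalized one. Then exchange the first two columns of $W_K$, and put $W_O=E_1^\top$. Take $x_j=\xi_je_1$ with signs $\xi_j=\pm1$. Property 1 holds.

Both kinds of projection are odd in the token. So for all weights near the chosen ones, $(q_j,k_j,v_j)=\xi_j(q,k,v)$, where $q,k,v$ are the projections of $e_1$. At the chosen weights,
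\[
q=B_Qf_1,\qquad k=B_Kf_2,\qquad v=B_Vf_1 .
\]

For $W_O$ and $W_V$, take all signs positive, so that $y_i=W_O^\top v$ for every $i$. Eq.~(\ref{eq:lin}) gives equality for $W_O$ and for an input-normalized $W_V$. For an output-normalized $W_V$, Eq.~(\ref{eq:out}) gives $\|\partial y_i\|_F=L_V\|E_1P\|_F=L_V\sqrt{d_k-1}$, whereas $\|W_O\|_F=\sqrt{d_k}$.

For $W_Q$ and $W_K$, take half of the signs positive and half negative. Then
\[
y_i=\xi_i\tanh(\mu)\,W_O^\top v,\qquad \mu=q^\top k/\sqrt{d_k}.
\]
At the chosen weights $\mu=0$, so $\|\partial y_i\|_F=B_V\|\partial\mu\|_F$. Consider $W_Q$. Since $k\perp q$, the projection $P$ onto $q^\perp$ fixes $k$, and Eq.~(\ref{eq:lin}) or (\ref{eq:out}) gives $\|\partial\mu\|_F=L_QB_K/\sqrt{d_k}$. As $\|W_O\|_2=1$, the bound is an equality. The case of $W_K$ is symmetric.
\end{proof}

\paragraph{Smallest Singular Values}
Fix an even $s$ and $2\le d_k<d$, and let $t\to0$. All $d_k$ singular values of every weight remain equal to $1$, while the five gradient norms whose bounds involve $\tau$ are positive multiples of $1/t$. Hence no finite function of the dimensions and these singular values bounds them. A hypothesis on the tokens restores such a bound. If the projection of each $x_j$ onto the column space of $W$ has length at least $c\|x_j\|$, then $\tau$ is at least $c$ times the $d_k$-th singular value of $W$.

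\paragraph{Dependence on the Width}
Take $t=1$ and RMSNorm. Each gradient norm, divided by the corresponding expression of \cite{zhuo}, is then at least $1/\sqrt2$ times the ratio in Table~\ref{tab:bounds}. Thus, for even $s$ and $2\le d_k\le d$, an original bound (with $\tau$ for $\sigma_{\min}$) holds with an absolute constant exactly on those ranges of dimensions where its ratio stays bounded. For example, with $s=2$ the Pre-Norm gradient with respect to $W_O$ has norm $\sqrt2\,d$, while the original expression is $2\sqrt d$. These examples include $d_k=d$, where $\tau$ and both meanings of $\sigma_{\min}$ all equal $1$.

\section{Limitations}
Like the theorem of \cite{zhuo}, our result concerns one head with fixed normalization gains. It is sharp in the worst case, and typical inputs may give much smaller gradients. The quantity $\tau$ depends on the tokens, which Proposition~\ref{prop:sharp} shows to be unavoidable when $2\le d_k<d$. Finally, bounds on the Jacobians of one block do not by themselves prove that training is stable.

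\end{document}
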